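# Maximum likelihood thresholds of coloured Gaussian graphical models for paired data with unrestricted dependence between the groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many observations are needed for the maximum likelihood estimate to exist almost surely in an RCON model for paired data. We consider the models that leave the dependence between the two groups unrestricted, and determine this threshold exactly in three cases. In the first, the within-group graphs may carry any paired colouring, but their maximum degree is small relative to the square root of their number $c$ of colour classes. The threshold is then the least $n$ with $n(n+1)/2\ge c$, which can be far below the number of variables in one group. In the second, the two groups share a common network, with all twin parameters equal and no restriction on its graph. In the third, the graph is complete and an arbitrary set of vertex and within-group symmetries is imposed. In the last two cases the threshold is an explicit minimum over sets of hubs. Both formulas rest on a bound for the dimension of the symmetric matrices of given rank supported on a graph. The results are applied to models for brain networks.

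**Keywords:** Brain network, existence of the maximum likelihood estimate, low-rank matrix, paired data, RCON model, rigidity.

## 1. Introduction

A Gaussian graphical model on $p$ variables can often be fitted with fewer than $p$ observations. The least sample size at which its maximum likelihood estimate (MLE) exists with probability one is called the *maximum likelihood threshold*. The RCON models of Højsgaard and Lauritzen (2008) impose equalities among concentrations in order to save parameters, and so it is natural to ask how many observations a given set of equalities saves.

In paired data problems such equalities are the hypotheses of interest. The variables form two groups of size $q=p/2$, and every variable has a twin in the other group. Roverato and Nguyen (2022) introduced the RCON models for paired data (PD-RCON), described their lattice, and explored it by a backward search based on likelihood ratio tests; see also Roverato and Nguyen (2024). That search starts from the saturated model and therefore needs $p$ observations. With fewer, one has to know which models of the lattice can be fitted. The models that make no assumption on the dependence between the groups are of special interest, because this dependence is often a nuisance when two networks are compared.

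**Example 1 (Brain network)** *In the fMRI study of Ranciati et al. (2021) each hemisphere has $q=35$ regions. Leaving the dependence between the hemispheres free takes 1225 parameters. We show in Section 6 that the threshold of such a model can nevertheless be as low as 8, and that two models with the same number of parameters can have different thresholds.*

**Example 2 (Frets' Heads)** *Head length and head breadth are measured on two brothers, so that $q=2$. There are three within-group symmetries, two between vertices and one between edges. We use this case as a running example.*

For uncoloured graphs the threshold has been studied by Buhl (1993), Uhler (2012), Ben-David (2015), Gross and Sullivant (2018) and Bernstein et al. (2024), among others. It is closely related to generic rigidity, and formulas for it are known only for special families, such as chordal graphs and cycles. The result closest to ours is due to Blekherman and Sinn (2019), who found the threshold of complete bipartite graphs. Less is known for coloured graphs. Uhler (2012) analysed coloured four-cycles, Graczyk et al. (2022) treated complete graphs coloured by a permutation group, and Homs et al. (2026) developed computational methods. The survey of Bernstein (2026) lists the thresholds of RCON models as a direction for research.

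In this paper we give exact thresholds for three infinite families of PD-RCON models in which all the edges across the groups are present and unconstrained. Write $\tau(m)=m(m+1)/2$ and $\tau^{-1}(c)=(\sqrt{8c+1}-1)/2$. For a graph $H$ with loops, let $e(H-T)$ be the number of edges, loops included, that avoid the vertex set $T$.

1. If the within-group graphs have $c$ colour classes and maximum degree $d$, and $4(d+1)\le\lceil\tau^{-1}(c)\rceil$, then the threshold is $\lceil\tau^{-1}(c)\rceil$ (Theorem 5).

2. If both groups have the same graph $H$, with a loop added at every vertex, and all twin vertices and twin within-group edges have equal concentrations, then the threshold is
$$\min_T\big\{2|T|+\lceil\tau^{-1}(e(H-T))\rceil\big\}.$$
This holds for every $H$ (Theorem 9).

3. If the graph is complete and $H$ records the vertex and within-group symmetries imposed, then the threshold is
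$$p-\min_T\big\{2|T|+\lfloor\tau^{-1}(e(H-T))\rfloor\big\}.$$
This too holds for every $H$ (Theorem 10).

When there are no within-group edges and no colours, and $q\ge4$, the first statement is the result of Blekherman and Sinn for $K_{q,q}$. The other two statements are the main results. They need no sparsity assumption because twin equalities obey a counting rule of the kind sought in rigidity theory, and do so in every dimension (Theorem 8). We do not cover all the models with unrestricted dependence between the groups. That problem contains the threshold problem for arbitrary uncoloured graphs, as Example 3 shows.

## 2. Background

### 2.1 Coloured graphical models for paired data

Let $V=L\cup R$, with $L=\{1,\dots,q\}$ and $R=\{1',\dots,q'\}$. Exchanging every $i$ with $i'$ maps each vertex and each edge to its *twin*. A *coloured graph for paired data* (PD-CG) is a graph on $V$ whose vertices and edges are partitioned into colour classes. Each class is either *atomic*, that is a singleton, or *twin-pairing*, that is a pair of twins (Roverato and Nguyen, 2022).

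Given a PD-CG $\mathcal G$, let $\mathcal L(\mathcal G)$ be the space of real symmetric $p\times p$ matrices that vanish on the missing edges and are constant on every colour class. The PD-RCON model consists of the centred Gaussian distributions whose concentration matrix $\Theta$ belongs to $\mathcal L(\mathcal G)$.

### 2.2 Maximum likelihood thresholds

We arrange $n$ observations as the columns of a $p\times n$ matrix $Z$, with row blocks $Z_L$ and $Z_R$. Up to constants, the log-likelihood is $n\log\det\Theta-\operatorname{tr}(Z^\top\Theta Z)$.

An *obstruction* for $Z$ is a nonzero positive semidefinite $\Theta\in\mathcal L(\mathcal G)$ with $\Theta Z=0$. It is well known that the MLE exists if and only if there is no obstruction. Indeed, the log-likelihood is unbounded in the direction of an obstruction. If there is none, then $\operatorname{tr}(Z^\top\Theta Z)\ge\varepsilon\operatorname{tr}\Theta$ on the model for some $\varepsilon>0$, and the maximum is attained.

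The threshold $\operatorname{mlt}(\mathcal G)$ is the least $n\ge1$ such that Lebesgue-almost every $Z$ has no obstruction. The same then holds for all larger $n$, and the threshold cannot increase when we pass to a submodel. An unknown mean costs one more observation.

### 2.3 Graphs with loops and dimension counts

The auxiliary graphs $H$ and $\Gamma$ below may have loops but no multiple edges. A loop counts as one edge and contributes one to the degree of its vertex. We write $e(H)$ for the number of edges and $H-T$ for the graph obtained by deleting the vertices in $T$. The space of symmetric matrices supported on the edges of $H$ is denoted by $S_H$, and it has dimension $e(H)$.

We set $\tau(m)=0$ for $m<0$ and define
$$f_n(r)=\tau(n)-\tau(n-r).$$
For $r\le n$ this equals $r(2n-r+1)/2$, which is the dimension of the set of symmetric $n\times n$ matrices of rank $r$. For $r\ge n$ it equals $\tau(n)$. Deleting vertices one at a time shows that
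$$\text{a nonempty graph with minimum degree }\delta\text{ has at least }\tau(\delta)\text{ edges.}\tag{1}$$

Dimension means complex dimension for complex constructible sets and real dimension for real semialgebraic sets. We use the usual relations between the dimensions of a set, of its projection and of the fibres. We also use the fact that the real points of a complex set of dimension $D$ have dimension at most $D$.

## 3. PD-RCON models with unrestricted dependence between the groups

In this section we remove the across-group parameters from the problem, and derive two criteria that settle the sparse case.

**Definition 1** *A PD-CG is* across-saturated *if it contains all $q^2$ edges between $L$ and $R$, each in an atomic colour class.*

These graphs form an interval of the model inclusion lattice, with the saturated model at the top. For an across-saturated $\mathcal G$, let $\mathcal A$ be the space of block diagonal matrices $A=\operatorname{diag}(A_L,A_R)$ in $\mathcal L(\mathcal G)$. It contains the identity. Its dimension $c$ is the number of vertex classes plus the number of within-group edge classes. Define
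$$\mu_Z(A)=Z_L^\top A_LZ_L-Z_R^\top A_RZ_R.$$
This is a linear map from $\mathcal A$ to the symmetric $n\times n$ matrices.

For diagonal $A_L$ and $A_R$, the next reduction is the one used for complete bipartite graphs by Connelly and Gortler (2017) and Blekherman and Sinn (2019).

**Proposition 2** *Let $\mathcal G$ be across-saturated. Then $Z$ has an obstruction if and only if the kernel of $\mu_Z$ contains a nonzero positive semidefinite matrix.*

**Proof** Let $\Theta$ be an obstruction, with diagonal blocks $A_L,A_R$ and off-diagonal block $B$. The diagonal blocks are positive semidefinite and not both zero. From $A_LZ_L+BZ_R=0$ and $B^\top Z_L+A_RZ_R=0$ we get
$$Z_L^\top A_LZ_L=-Z_L^\top BZ_R=Z_R^\top A_RZ_R.$$

Conversely, let $A\ne0$ be positive semidefinite with $\mu_Z(A)=0$. The matrices $A_L^{1/2}Z_L$ and $A_R^{1/2}Z_R$ have the same Gram matrix, so $A_L^{1/2}Z_L=OA_R^{1/2}Z_R$ for some orthogonal $O$. Put $F=(A_L^{1/2},\,-OA_R^{1/2})$. Then $FZ=0$, and $F^\top F$ has diagonal blocks $A_L$ and $A_R$. Hence $F^\top F$ is an obstruction. ■

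**Example 3** *Let $\mathcal G$ be across-saturated with atomic classes only, with an arbitrary graph $G$ on $L$ and the complete graph on $R$. Let $n\ge q$ and let the columns of $P$ be a basis of the kernel of $Z_R$, which almost surely has dimension $n-q$. A positive semidefinite $A_L$ can be completed to a positive semidefinite element of $\ker\mu_Z$ exactly when $A_LZ_LP=0$, and $A_L=0$ forces $A_R=0$. Therefore $\operatorname{mlt}(\mathcal G)=q+\operatorname{mlt}(G)$.*

The equation $\mu_Z(A)=0$ says that the columns of $Z$ span a totally isotropic subspace for $\operatorname{diag}(A_L,-A_R)$. We need the number of conditions that this imposes on $Z$.

**Lemma 3** *Let $Q$ be a complex symmetric $p\times p$ matrix of rank $\rho$. The solutions $Z\in\mathbb C^{p\times n}$ of $Z^\top QZ=0$ have codimension at least $f_n(\lceil\rho/2\rceil)$. If $\rho=p>2n$, the solutions of rank $n$ form a connected manifold of codimension $\tau(n)$, and the other solutions have larger codimension.*

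**Proof** Modulo $\ker Q$, the columns of $Z$ span a totally isotropic subspace of $\mathbb C^\rho$, of dimension $j\le\min(n,\lfloor\rho/2\rfloor)$. These subspaces form a variety of dimension $j(\rho-j)-\tau(j)$, and the choice of $n$ vectors in one of them adds $jn$. The solutions with a given $j$ therefore have codimension
$$h(j)=(n-j)(\rho-j)+\tau(j).$$
In the allowed range $h(j)-h(j-1)=3j-n-\rho-1<0$, so the minimum is attained only at the largest $j$. We have $h(n)=\tau(n)$. If $\lfloor\rho/2\rfloor<n$, substitution gives $h(\lfloor\rho/2\rfloor)=f_n(\lceil\rho/2\rceil)$.

Now let $\rho=p>2n$. By Witt's theorem the orthogonal group of $Q$ acts transitively on the solutions of rank $n$. The orthogonal complement of the columns of such a solution has dimension $p-n>p/2$. It therefore contains a non-isotropic vector, and the reflection in this vector fixes the solution. Hence the special orthogonal group, which is connected, is also transitive. ■

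Part (ii) of the next result passes from irreducibility to positive definiteness. In rigidity theory this device is due to Connelly et al. (2020).

**Proposition 4** *Let $\mathcal G$ be across-saturated and let $n\ge1$.*

*(i) Suppose that, for every $\rho\ge1$, the positive semidefinite matrices of rank $\rho$ in $\mathcal A$ form a set of dimension at most $f_n(\lceil\rho/2\rceil)$. Then $\operatorname{mlt}(\mathcal G)\le n$.*

*(ii) Suppose that $n<q$ and that, for $r=0,\dots,n$, the matrices of rank at most $2r$ have codimension at least $\tau(n-r)+1$ in the complexification of $\mathcal A$. Then $\operatorname{mlt}(\mathcal G)>n$.*

**Proof** (i) By Lemma 3, the pairs $(A,Z)$ with $A\neq0$ positive semidefinite and $\mu_Z(A)=0$ form a set of dimension at most $pn$. Every nonempty fibre over $Z$ contains a ray. The matrices $Z$ that occur therefore form a set of dimension less than $pn$, and Proposition 2 applies.

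(ii) Let $\mathcal T$ be the complex variety of pairs $(A,Z)$ with $\mu_Z(A)=0$, and put $D=c+pn-\tau(n)$. Let $\mathcal T^\circ$ be the part on which $A$ is invertible and $Z$ has rank $n$.

On $\mathcal T^\circ$ the derivative of $\mu_Z(A)$ with respect to $Z$ is onto. Hence $\mathcal T^\circ$ is smooth of dimension $D$, and it maps submersively onto the connected set of invertible $A$. The fibres are connected by Lemma 3. Thus $\mathcal T^\circ$ is connected, and so it is irreducible.

The rest of $\mathcal T$ has dimension less than $D$. To see this, fix the rank $\rho$ of $A$ and put $r=\lceil\rho/2\rceil$. If $r\le n$, the corresponding pairs have dimension at most
$$c-\tau(n-r)-1+pn-f_n(r)=D-1.$$
If $r>n$ and $A$ is singular, they have dimension at most $c-1+pn-\tau(n)$. If $A$ is invertible and $Z$ has rank less than $n$, we use the last assertion of Lemma 3.

It follows that $\dim\mathcal T=D$. For generic $Z$ the kernel of $\mu_Z$ therefore has dimension $c-\tau(n)$, which means that $\mu_Z$ is onto. The part of $\mathcal T$ over such $Z$ has dimension $D$, so it meets $\mathcal T^\circ$. By irreducibility, the points of $\mathcal T^\circ$ at which $\mu_Z$ is not onto have dimension less than $D$.

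Take $A$ to be the identity and $Z_L=Z_R$ real of rank $n$. This is a real point of $\mathcal T^\circ$, and the real points near it form a manifold of dimension $D$ on which $A$ is positive definite. At one of these points $\mu_Z$ is onto. The kernel of $\mu_Z$ varies continuously near that $Z$, so it contains a positive definite matrix for all $Z$ in an open set. Proposition 2 completes the proof. ■

**Theorem 5** *Let $\mathcal G$ be across-saturated, with $c$ vertex and within-group edge classes, and suppose that every vertex has at most $d$ neighbours in its own group. Put $n^*=\lceil\tau^{-1}(c)\rceil$. If $4(d+1)\le n^*$, then*
$$\operatorname{mlt}(\mathcal G)=n^*.$$
*Without this condition, $\operatorname{mlt}(\mathcal G)\le\max\{n^*,4d+3\}$.*

**Proof** A symmetric matrix of rank $\rho$ has a nonsingular principal submatrix of order $\rho$, and it is a rational function of the corresponding $\rho$ rows. Suppose that $4(d+1)\le n+1$ and $r\le n$. The matrices of rank at most $2r$ in $\mathcal A$, real or complex, then have dimension at most
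$$2r(d+1)\le r(n+1)/2\le f_n(r).\tag{2}$$

For $n=\max\{n^*,4d+3\}$, the hypothesis of Proposition 4(i) follows from (2) when $\lceil\rho/2\rceil\le n$, and from $c\le\tau(n)$ otherwise. This gives the upper bound.

Now assume $4(d+1)\le n^*$ and take $n=n^*-1$. Then $c\ge\tau(n)+1$, so (2) gives the codimensions required in Proposition 4(ii). Also $\tau(n)<c\le2q(d+1)\le q(n+1)/2$, so that $n<q$. Hence $\operatorname{mlt}(\mathcal G)>n^*-1$. ■

Since $c\ge q$, the condition of Theorem 5 holds whenever $q\ge8(d+1)^2$. Some condition on $d$ is needed: an uncoloured clique of size $d+1$ in each group forces $\operatorname{mlt}(\mathcal G)\ge2(d+1)$.

For comparison, the algebraic upper bound of Uhler (2012), known as the generic completion rank, is at least $q$ for every across-saturated model. Indeed, for $n<q$ there is always a nonzero $\Theta$ with zero diagonal blocks and $\Theta Z=0$.

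## 4. Symmetric matrices of low rank on a graph

The estimate (2) is too crude for graphs with hubs or dense parts. In this section we replace it by a bound that depends on the numbers $e(H-T)$. The proof is by Gaussian elimination, and the following combinatorial lemma supplies the pivots.

**Lemma 6** *Let $\Gamma$ be a graph, and let $K\ge0$, $\sigma$ and $\eta\in\{0,1\}$ be integers with $\sigma+\eta\le1$. For vertex sets $T$ with $2|T|\le K$ put*
$$\varphi(T)=e(\Gamma-T)-\tau(K-2|T|)-\sigma,$$
*and call such a set* deficient *if $\varphi(T)<0$. Let $T$ be an inclusion-maximal deficient set and put $m=K-2|T|$. Suppose that $J$ is an integer with $1\le J\le m$ and*
$$\varphi(I)\ge-J-\eta-2|T\setminus I|\qquad\text{for all }I\subsetneq T.\tag{3}$$
*Then fewer than $J$ vertices outside $T$ belong to a deficient set.*

**Proof** Let $U\not\subseteq T$ be deficient. Put $I=T\cap U$, $P=U\setminus T$, $x=|T\setminus U|$ and $y=|P|$. Then $y\ge1$, and $x\ge1$ by the maximality of $T$. An edge that avoids $I$ but meets both $T$ and $U$ joins $T\setminus U$ to $P$. Hence
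$$e(\Gamma-I)+e(\Gamma-T-P)\le e(\Gamma-T)+e(\Gamma-U)+xy.\tag{4}$$

We first show that $2y\le m$. Otherwise $(m+1)/2\le y\le x+m/2$. On this interval the convex function $\tau(m+2x-2y)+xy$ of $y$ is largest at the left endpoint, as a comparison of the two endpoints shows. Since $T$ and $U$ are deficient, (4) gives
$$e(\Gamma-I)\le\tau(m)+\tau(2x-1)+x(m+1)/2+2\sigma-2.$$
On the other hand, (3) gives $e(\Gamma-I)\ge\tau(m+2x)+\sigma-m-\eta-2x$. As $\tau(m+2x)-\tau(m)-\tau(2x-1)=2xm+2x$, we obtain
$$(2x-1)m\le x(m+1)/2+\sigma+\eta-2<xm,$$
which is impossible.

Thus $\varphi(T\cup P)$ is defined. From (4), (3) and the identity
$$\tau(m+2x)+\tau(m-2y)-\tau(m)-\tau(m+2x-2y)=4xy$$
we get
$$\varphi(T\cup P)-\varphi(T)\le\varphi(U)-\varphi(I)-3xy\le J+\eta-1+x(2-3y)\le g,$$
where $g=J+\eta+1-3y$. By maximality $\varphi(T\cup P)\ge0>\varphi(T)$, so $g>0$.

Next we find a vertex of large degree. Let $B$ be any vertex set disjoint from $T$ with $P\not\subseteq B$, and put $\alpha=|P\cap B|<y$. Maximality gives $\varphi(T\cup(P\cap B))\ge\varphi(T)$. The number of edges of $\Gamma-T-(P\cap B)$ that meet $P\setminus B$ is therefore at least
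$$\tau(m-2\alpha)-\tau(m-2y)-g=(y-\alpha)(2m-2\alpha-2y+1)-g.$$
Some $v\in P\setminus B$ thus has degree at least
$$2m-2\alpha-2y+1-g\ge2m-J+1-\eta-\alpha$$
in that graph. After the remaining vertices of $B$ are deleted,
$$\deg_{\Gamma-T-B}(v)\ge2m-J+1-\eta-|B|.\tag{5}$$

Suppose now that at least $J$ vertices outside $T$ belong to deficient sets. Whenever $|B|<J$ we can choose $U$ with $P\not\subseteq B$ and add to $B$ a vertex satisfying (5). Starting from the empty set, we reach a set $B$ of $J$ vertices that meets at least
$$E=J(4m-3J+1)/2+J(1-\eta)$$
edges of $\Gamma-T$.

If $2J\le m$, then $E\ge J(2m-2J+1)=\tau(m)-\tau(m-2J)$. This gives $\varphi(T\cup B)\le\varphi(T)<0$, contradicting maximality. If $2J>m$, then
$$E=\tau(m)+(m-J)(3J-m-1)/2+J(1-\eta)\ge\tau(m)+\sigma,$$
contradicting the deficiency of $T$. ■

We say that a graph $H$ is *$(k,\sigma)$-spread* if
$$e(H-T)\ge\tau(k-2|T|)+\sigma\qquad\text{for all }T\text{ with }2|T|\le k.\tag{6}$$

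**Proposition 7** *Let $k\ge0$ and $\sigma$ be integers. Assume either that $\sigma\le0$, or that $\sigma=1$ and $H$ has a loop at every vertex. All matrices are complex.*

*(i) If $H$ is $(k,\sigma)$-spread then, for $0\le r\le k$, the matrices of rank at most $r$ have codimension at least $\tau(k-r)+\sigma$ in $S_H$.*

*(ii) Suppose that $\sigma\le0$, that (6) holds for all nonempty $T$, and that $e(H)\ge\tau(k)+\sigma-1$. Then, for $1\le r\le k$, the matrices of rank exactly $r$ have codimension at least $\tau(k-r)+\sigma$ in $S_H$.*

**Proof** We first note that the conclusion of (i) carries over to every translate $C+S_H$ by a symmetric matrix $C$. Indeed, take a variety of dimension $D\ge1$ in $C+S_H$ consisting of matrices of rank at most $r$. Its projective closure meets the hyperplane at infinity in dimension $D-1$. The cone over this intersection has dimension $D$ and consists of matrices of rank at most $r$ in $S_H$.

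We prove (i) and (ii) together, by induction on $k$ and then on $e(H)$. In (i) the zero matrix has codimension $e(H)\ge\tau(k)+\sigma$, and $\tau(k-r)$ is nonincreasing in $r$. In both parts it therefore suffices to consider an irreducible component $\mathcal C$ of the matrices of rank exactly $r$, where $1\le r\le k$. Put $\eta=1$ if $\sigma\le0$, and $\eta=0$ if $\sigma=1$. In all cases (6) holds for nonempty $T$, and $e(H)\ge\tau(k)+\sigma-\eta$.

If the entry at some edge of $H$ vanishes identically on $\mathcal C$, we apply the induction hypothesis to $H$ without that edge, with $\sigma-1$ in place of $\sigma$. The vanishing entry restores the lost unit of codimension. So we may replace $\mathcal C$ by a dense open subset on which the entries at all edges of $H$ are nonzero.

*Choice of a vertex.* Consider the deficient sets of Lemma 6 for $\Gamma=H$ and $K=k+1$. We claim that at most $k-1$ vertices belong to such sets. This is clear if no nonempty set is deficient. Otherwise let $T\ne\emptyset$ be a maximal deficient set, and put $m=k+1-2|T|$.

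We have $m\ge1$. For $\sigma\le0$, a set with $m=0$ cannot be deficient. For $\sigma=1$, the inequality $e(H)>\tau(k)$ shows that $H$ has at least $k+1$ vertices. A set with $m=0$ then misses a loop, and again it is not deficient.

For $I\subsetneq T$ our hypotheses give
$$\varphi(I)\ge-(k+1-2|I|)-\eta=-m-\eta-2|T\setminus I|.$$
By Lemma 6 with $J=m$, at most $|T|+m-1=k-|T|$ vertices belong to deficient sets. This proves the claim.

If $H$ has at most $k-1$ non-isolated vertices, then $r\le k-1$ and $\dim\mathcal C\le f_{k-1}(r)=f_k(r)-r$. The codimension of $\mathcal C$ is then at least $\tau(k)+\sigma-1-f_k(r)+r\ge\tau(k-r)+\sigma$, as required. Otherwise some non-isolated vertex $a$ belongs to no deficient set. This means that
$$H-a\text{ is }(k-1,\sigma)\text{-spread}.\tag{7}$$

*The vertex $a$ has a loop.* Fix the entries in row $a$ of a matrix in $\mathcal C$. The Schur complement of its nonzero diagonal entry at $a$ has rank $r-1$. It lies in a fixed translate of $S_{H-a}$, and it determines the matrix. By (7) and induction, every fibre of $\mathcal C$ over the entries in row $a$ has codimension at least $\tau(k-r)+\sigma$. The same bound then holds for $\mathcal C$.

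*The vertex $a$ has no loop.* Now $\sigma\le0$ and $\eta=1$. Let $N$ be the set of neighbours of $a$, and consider the deficient sets for $\Gamma=H-a$ and $K=k$. For every $I$ with $2|I|\le k$,
$$\varphi(I)\ge-(k-2|I|)\qquad\text{and}\qquad\varphi(I)\ge-|N\setminus I|-\mathbf 1\{I=\emptyset\}.\tag{8}$$
The first inequality follows from (7) when $2|I|<k$, and from $\sigma\le0$ when $2|I|=k$. The second follows from the hypothesis on $H$.

We claim that some $b\in N$ belongs to no deficient set. This is clear if no nonempty set is deficient. Otherwise let $T\ne\emptyset$ be a maximal deficient set, and put $m=k-2|T|$ and $J=\min\{m,|N\setminus T|\}$. Applying (8) to $T$ gives $J\ge1$, and applying it to $I\subsetneq T$ gives (3). By Lemma 6, fewer than $|N\setminus T|$ vertices outside $T$ belong to deficient sets, so $b$ exists.

For this choice of $b$ the principal submatrix on $\{a,b\}$ is nonsingular throughout $\mathcal C$, since its entry at $(a,a)$ is zero and its entry at $(a,b)$ is not. In particular $k\ge r\ge2$. As $b$ belongs to no deficient set, $H-a-b$ is $(k-2,\sigma)$-spread. Fix rows $a$ and $b$. The Schur complement has rank $r-2$ and lies in a fixed translate of $S_{H-a-b}$. Induction again gives codimension at least $\tau(k-r)+\sigma$. ■

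For a graph $H$ on $L$ and $\Lambda\in S_H$, we write $\mu_Z(\Lambda)=Z_L^\top\Lambda Z_L-Z_R^\top\Lambda Z_R$. This map plays the role of the rigidity matrix for twin equalities, and its generic rank is given by counting.

**Theorem 8** *For every graph $H$ on $L$, every $k\ge1$ and almost every $Z\in\mathbb R^{p\times k}$, the rank of $\mu_Z$ on $S_H$ is*
$$\min_{T\subseteq L}\big\{f_k(2|T|)+e(H-T)\big\}.$$

**Proof** Fix $T$. An edge that meets $T$ is mapped to a quadratic form vanishing on the orthogonal complement of the $2|T|$ rows of $Z$ indexed by $T$ and its twins. Such forms span a space of dimension at most $f_k(2|T|)$. This gives the upper bound.

For the lower bound, put $\sigma=\min_T\{e(H-T)-\tau(k-2|T|)\}$, so that the stated minimum is $\tau(k)+\sigma$. Taking $T=L$ shows that $\sigma\le0$, and $H$ is $(k,\sigma)$-spread. By Proposition 7(i) and Lemma 3, the complex pairs $(\Lambda,Z)$ with $\mu_Z(\Lambda)=0$ and $\Lambda$ of rank $r\le k$ have dimension at most
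$$e(H)-\tau(k-r)-\sigma+pk-f_k(r)=pk+e(H)-\tau(k)-\sigma.$$
For $r>k$ the same bound follows from Lemma 3 and $\sigma\le0$. The generic kernel therefore has dimension at most $e(H)-\tau(k)-\sigma$. ■

## 5. Thresholds without sparsity assumptions

We first consider the hypothesis that the two groups share one network. Let $H$ be a graph on $L$ with a loop at every vertex. The *common network model* of $H$ is the across-saturated model defined by
$$\Theta_{LL}=\Theta_{RR}\in S_H.$$
All its vertex classes and within-group edge classes are twin-pairing.

**Theorem 9** *For every graph $H$ on $L$ with a loop at every vertex, the threshold of the common network model of $H$ is*
$$n_H=\min_{T\subseteq L}\big\{2|T|+\lceil\tau^{-1}(e(H-T))\rceil\big\}.$$

**Proof** Here $\mathcal A=\{\operatorname{diag}(\Lambda,\Lambda):\Lambda\in S_H\}$, and $\operatorname{diag}(\Lambda,\Lambda)$ has twice the rank of $\Lambda$.

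We first show that $e(H)\le\tau(n)$ implies that the threshold is at most $n$. Order the vertices so that each $v$ has minimum degree, say $\delta_v$, in the subgraph induced by $v$ and the later vertices. Apply Gaussian elimination in this order to a positive semidefinite $\Lambda\in S_H$ of rank $r$. There are $r$ nonzero pivots, at vertices $v_1<\dots<v_r$.

At a zero pivot the whole row of the current Schur complement vanishes, so the corresponding row of $\Lambda$ is determined by the earlier rows. For given pivot positions, $\Lambda$ is therefore determined by $D_r$ of its entries, where $D_i=\delta_{v_1}+\dots+\delta_{v_i}$.

We claim that $D_i\le f_n(i)$ for all $i$. This is clear for $i=0$ and for $i\ge n$. Assume it for some $i<n$, and put $\delta=\delta_{v_{i+1}}$. If $\delta\le n-i$, then $D_{i+1}\le f_n(i)+n-i=f_n(i+1)$. If $\delta>n-i$, we use $D_i+\tau(\delta)\le e(H)$, which follows from (1). It gives
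$$D_{i+1}\le\tau(n)-\tau(\delta-1)\le f_n(i)\le f_n(i+1).$$
The claim follows, and Proposition 4(i) applies.

Now take $n=n_H$ and a set $T$ attaining the minimum. Almost surely the $2|T|$ rows of $Z$ indexed by $T$ and its twins are linearly independent. Let the columns of $P$ be an orthonormal basis of their orthogonal complement, which has dimension $n-2|T|$.

Suppose that $\mu_Z(\Lambda)=0$ with $\Lambda\in S_H$ positive semidefinite. The equation $P^\top\mu_Z(\Lambda)P=0$ involves only the principal submatrix of $\Lambda$ on $L\setminus T$. It is the same equation for the graph $H-T$ and a sample of size $n-2|T|$, which has a density conditionally on $P$. Since $e(H-T)\le\tau(n-2|T|)$, the first step shows that almost surely this submatrix is zero for every such $\Lambda$. Being positive semidefinite, $\Lambda$ is then supported on $T\times T$. The independence of the $2|T|$ rows forces $\Lambda=0$. By Proposition 2 the threshold is at most $n_H$.

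For the converse take $n=n_H-1$, which we may assume positive. By the definition of $n_H$, the graph $H$ is $(n,1)$-spread. In particular $\tau(q)\ge e(H)>\tau(n)$, so $n<q$. Proposition 7(i) with $\sigma=1$ gives the hypothesis of Proposition 4(ii). Hence the threshold exceeds $n$. ■

We now turn to models with symmetries and no missing edges. Let $H$ be any graph on $L$, with loops allowed. The *symmetry model* of $H$ is defined by
$$\theta_{ij}=\theta_{i'j'}\qquad\text{for every edge }(i,j)\text{ of }H,$$
with no other restriction. Loops of $H$ stand for twin-pairing vertex classes. These models are exactly the across-saturated colourings of the complete graph, and there are $2^{q(q+1)/2}$ of them.

**Theorem 10** *For every graph $H$ on $L$, the threshold of the symmetry model of $H$ is $p-k_H$, where*
$$k_H=\min_{T\subseteq L}\big\{2|T|+\lfloor\tau^{-1}(e(H-T))\rfloor\big\}.$$

**Proof** Let $1\le n<p$ and put $k=p-n$. For $Z$ of rank $n$, let the columns of $W\in\mathbb R^{p\times k}$ span the orthogonal complement of the column space of $Z$. The positive semidefinite matrices with $\Theta Z=0$ are the matrices $WMW^\top$ with $M$ positive semidefinite. Such a matrix satisfies the symmetries of $H$ if and only if
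$$\operatorname{tr}\{M\mu_W(\Lambda)\}=0\qquad\text{for all }\Lambda\in S_H.\tag{9}$$
Taking orthogonal complements is a diffeomorphism of Grassmannians. Hence the MLE exists almost surely if and only if, for almost every $W$, no nonzero positive semidefinite $M$ satisfies (9).

Take $k=k_H$, which is at most $q$. If $k=0$ the upper bound is trivial. Otherwise $H$ is $(k,0)$-spread, and by Theorem 8 the map $\mu_W$ is almost surely onto. Then (9) forces $M=0$, so the threshold is at most $p-k_H$.

For the converse take $k=k_H+1$ and $n=p-k$, which we may assume positive. Some $T$ satisfies $e(H-T)<\tau(k-2|T|)$, and we choose it maximal. An obstruction for the symmetry model of $H-T$, extended by zeros, is an obstruction for that of $H$. Deleting $T$ and its twins keeps $n$ fixed and replaces $k$ by $k-2|T|$. We may therefore assume that
$$e(H)<\tau(k),\qquad e(H-T)\ge\tau(k-2|T|)\quad\text{for all }T\ne\emptyset.$$

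Apply Proposition 7(ii) with $\sigma=e(H)-\tau(k)+1\le0$. For $1\le r\le k$, it shows that the matrices of rank $r$ in $S_H$ have dimension at most $f_k(r)-1$. The same holds for $r>k$, because $e(H)<\tau(k)$. By Lemma 3, the pairs $(\Lambda,W)$ with $\Lambda\ne0$ and $\mu_W(\Lambda)=0$ have dimension at most $pk-1$.

It follows that the matrices $W$ for which $\ker\mu_W$ has dimension $j\ge1$ form a set of dimension at most $pk-1-j$. For each of them the solutions $M$ of (9) form a space of dimension $\tau(k)-e(H)+j$. The solutions $(W,M)$ of (9) at which $\mu_W$ is not injective therefore have dimension less than
$$D=pk+\tau(k)-e(H).$$

Choose a real $q\times k$ matrix $X$ in which every set of at most $k$ rows is linearly independent. Then $W_L=W_R=X$ and $M=I_k$ solve (9). At this point the gradient of $\operatorname{tr}\{M\mu_W(\Lambda)\}$ with respect to $W_L$ is $2\Lambda X$. By (1) and $e(H)<\tau(k)$, a nonzero $\Lambda\in S_H$ has a nonzero row with at most $k$ nonzero entries, so $\Lambda X\ne0$. The $e(H)$ equations in (9) thus have independent gradients.

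The nearby real solutions therefore form a manifold of dimension $D$, on which $M$ is positive definite. At one of them $\mu_W$ is injective. The orthogonal complement of the image of $\mu_W$ varies continuously near that $W$. Hence (9) has a positive definite solution for all $W$ in an open set, and the threshold exceeds $n$. ■

**Example 4 (Frets' Heads continued)** *On the complete graph the threshold is 4 with no symmetry. It is 3 with any one or any two of the three symmetries, and 2 with all three. The last model is also the common network model of the complete graph, and Theorem 9 gives the same value.*

The minima in Theorems 9 and 10 do not require an enumeration of the sets $T$. By Theorem 8, $H$ is $(k,0)$-spread exactly when $\mu_Z$ is generically onto, and this can be tested by one rank computation at a random $Z$. The largest such $k$ is $k_H$. Similarly, for $1\le n<q$, a graph with all loops is $(n,1)$-spread exactly when the removal of any one edge leaves it $(n,0)$-spread. Both thresholds can thus be computed in randomized polynomial time.

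## 6. Application to brain networks

Table 1 gives the thresholds of several across-saturated models for the 70 regions of Example 1, assuming independent observations with known mean. Every model in the table has 1225 free parameters between the hemispheres.

Table 1: Thresholds for $q=35$.

| Structure within the hemispheres | Parameters | Threshold | Theorem |
|---|---|---|---|
| Complete, no symmetry | 2485 | 70 | 10 |
| Complete, the 34 edges at one region symmetric | 2451 | 68 | 10 |
| Complete, 34 vertices symmetric | 2451 | 63 | 10 |
| Complete, all edges symmetric | 1890 | 36 | 10 |
| Complete, all edges and vertices symmetric | 1855 | 35 | 9, 10 |
| Two spanning paths, no symmetry | 1363 | 17 | 5 |
| Common spanning path | 1294 | 12 | 5, 9 |
| Common spanning star | 1294 | 10 | 9 |
| No edges, all vertices symmetric | 1260 | 8 | 5, 9 |

The second and third rows show that the position of the symmetries matters. On the complete graph, $s$ well spread symmetries save about $\sqrt{2s}$ observations. Any number of symmetries at a single region save at most two. The rows for the common path and the common star show the corresponding effect for edges: a hub of a common network costs at most two observations, whatever its degree.

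Every PD-RCON model is a submodel of the across-saturated model with the same within-group structure. Each entry of the table is therefore the least sample size at which all the models with that within-group structure can be fitted almost surely. In particular, it is what a backward search over the across-group structure requires.

## 7. Conclusions and future research directions

We have determined the maximum likelihood threshold of three families of across-saturated PD-RCON models: those with sparse within-group graphs, those with a common network, and those with a complete graph. With bounded within-group degree the threshold is of order $\sqrt q$, although the model has more than $q^2$ parameters. In the other two families it is given by a count of colour classes, corrected for hubs.

Several questions remain. Theorem 10 does not allow twin-pairing classes across the groups, and a formula for all the paired colourings of the complete graph would complete the picture at the top of the lattice. Between Theorems 5 and 9 lie the models with a dense common network and a few asymmetric edges, which we have not settled. Finally, the threshold concerns existence with probability one. It does not describe the probability that the MLE exists for smaller samples, or its accuracy near the threshold, and both would be useful for model search in high dimensions.

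## References

E. Ben-David. Sharp lower and upper bounds for the Gaussian rank of a graph. *Journal of Multivariate Analysis*, 139:207–218, 2015.

D. I. Bernstein. Rigidity theory in statistical inference. arXiv:2601.10864, 2026.

D. I. Bernstein, S. Dewar, S. J. Gortler, A. Nixon, M. Sitharam, and L. Theran. Maximum likelihood thresholds via graph rigidity. *The Annals of Applied Probability*, 34(3):3288–3319, 2024.

G. Blekherman and R. Sinn. Maximum likelihood threshold and generic completion rank of graphs. *Discrete & Computational Geometry*, 61(2):303–324, 2019.

S. L. Buhl. On the existence of maximum likelihood estimators for graphical Gaussian models. *Scandinavian Journal of Statistics*, 20(3):263–270, 1993.

R. Connelly and S. J. Gortler. Universal rigidity of complete bipartite graphs. *Discrete & Computational Geometry*, 57(2):281–304, 2017.

R. Connelly, S. J. Gortler, and L. Theran. Generically globally rigid graphs have generic universally rigid frameworks. *Combinatorica*, 40(1):1–37, 2020.

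P. Graczyk, H. Ishi, B. Kołodziejek, and H. Massam. Model selection in the space of Gaussian models invariant by symmetry. *The Annals of Statistics*, 50(3):1747–1774, 2022.

E. Gross and S. Sullivant. The maximum likelihood threshold of a graph. *Bernoulli*, 24(1):386–407, 2018.

S. Højsgaard and S. L. Lauritzen. Graphical Gaussian models with edge and vertex symmetries. *Journal of the Royal Statistical Society: Series B*, 70(5):1005–1027, 2008.

R. Homs, O. Kuznetsova, and B. J. Stolz. A computational approach to maximum likelihood thresholds for colored Gaussian graphical models. arXiv:2609.02382, 2026.

S. Ranciati, A. Roverato, and A. Luati. Fused graphical lasso for brain networks with symmetries. *Journal of the Royal Statistical Society: Series C*, 70(5):1299–1322, 2021.

A. Roverato and D. N. Nguyen. Model inclusion lattice of coloured Gaussian graphical models for paired data. In *Proceedings of the 11th International Conference on Probabilistic Graphical Models*, PMLR 186, 2022.

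A. Roverato and D. N. Nguyen. Exploration of the search space of Gaussian graphical models for paired data. *Journal of Machine Learning Research*, 25, 2024.

C. Uhler. Geometry of maximum likelihood estimation in Gaussian graphical models. *The Annals of Statistics*, 40(1):238–261, 2012.
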